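\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\Yh}{\hat{Y}_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RDC}{R_{\mathrm{DC}}}
\newcommand{\RKU}{R_{\mathrm{KU}}}
\newcommand{\RPD}{R_{\mathrm{PD}}}
\newcommand{\RCS}{R_{\mathrm{CS}}}
\newcommand{\Cind}{C_{\mathrm{ind}}}

\title{Input Correlation Without Decoding:\\ Larger Achievable Rates for the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a block Markov scheme for the discrete memoryless relay channel in which the relay decodes part of the message, compresses its observation, and uses a finite memory to keep its input correlated with that of the transmitter. The scheme achieves the Kang--Ulukus rate with one of its three constraints removed, and it achieves the combined decode-and-compress rate of Cover and El Gamal. We show that correlation can be added to the combined scheme at no first-order cost whenever, given the decoded codewords, the transmitter predicts some function of the relay's codewords better than the receiver does. We apply this to channels made of a binary adder and a parallel broadcast channel with conditionally independent outputs and positive direct-link transition probabilities. On each such channel we strictly exceed the combined rate, unless that rate equals the partial decoding rate or the cut-set bound. We also construct a sequence of channels on which our rate is asymptotically at least twice both earlier rates, even if the combined scheme is applied to super-symbols of any length. Finally, we determine the capacity of a one-parameter family of channels on which the combined scheme fails at every super-symbol length.
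\end{abstract}

\section{Introduction}
The relay channel goes back to van der Meulen \cite{vdM}, and its two basic coding methods, Decode-And-Forward (DAF) and Compress-And-Forward (CAF), go back to Cover and El Gamal \cite{CEG}. Theorem~7 of \cite{CEG} combines the two: the relay decodes one part of the message and compresses what remains of its observation. This combination was refined by Chong, Motani and Garg \cite{CMG} and extended to networks by Lee and Chung \cite{LC}. We call it the decode-and-compress (DC) scheme. It is the best single-letter scheme that we know of for the general relay channel. The capacity remains unknown. Recent upper bounds are in \cite{EGN}, and a formula proposed in \cite{Pon} was refuted in \cite{Shiu}.

In the DC scheme, the two channel inputs are independent given what the relay has decoded. Whatever else the relay has learned about the transmitter is not used to align their signals. Kang and Ulukus \cite{KU} proposed to use it, by drawing the transmitter's codeword conditionally on its predecessor, and the relay's codeword conditionally on the last compressed observation. This correlates the inputs within a block. It also correlates different blocks, which costs rate. They proved that their scheme contains CAF, left open whether the benefit ever exceeds the cost, and suggested a combination with DAF. For Gaussian channels, it was already known that linear relaying can beat DAF and CAF with Gaussian codebooks \cite{EMZ}.

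We propose a scheme that contains both the Kang--Ulukus scheme and the DC scheme. The transmitter and the relay each keep a finite state for every position in the block. The relay decodes a common codeword, selects a compression codeword, and updates its state symbol by symbol. The receiver decodes after the last block. The error analysis gives conditions on all blocks together, and we reduce these to three conditions on a window of blocks. Three consecutive blocks suffice to recover both earlier schemes.

A longer memory lets us separate the benefit of correlation from its cost. The relay biases its input by a product of $d$ factors, one computed from each of its last $d$ compression codewords. The transmitter biases its input by its estimate of that product. The benefit depends on how well the transmitter predicts the product, and the main cost depends on how well the receiver does. If the transmitter is even slightly better at predicting one factor, it is exponentially better at predicting the product.

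We then compare the rates. For a binary adder in parallel with a broadcast channel that has conditionally independent outputs and positive direct-link transition probabilities, the DC rate can be capacity only if it equals the partial decoding rate or the cut-set bound. For two identical binary symmetric broadcast links, we find exactly when the DC rate is capacity. The gain in these results may be very small, so we also construct channels on which our scheme asymptotically doubles the DC and Kang--Ulukus rates at once. Applying the DC scheme to super-symbols does not close this gap, however long they are. Lastly, we find the capacity of a family of channels on which the Kang--Ulukus rate is optimal and strictly exceeds the DC rate. This answers the question left open in \cite{KU}.

Several of our tools are borrowed. The tree codebooks and the reduction to a window follow \cite{KU}. The long message and non-unique decoding come from noisy network coding \cite{NNC,LC}, and the symbolwise relay map from hybrid coding \cite{MLK}. Stationary chains across blocks appear in \cite{Han,VP,WAL}. The product construction is akin to Maurer's advantage distillation \cite{Mau}. That slight dependence between encoders can bring a disproportionate gain was shown in \cite{NELH,NEL,KEL}, where an additional node supplies the dependence. Here it is produced by the relay channel itself.

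\section{The Relay Channel}
A relay channel $W(y,y_1|x,x_1)$ has finite alphabets and is memoryless. The transmitter maps a uniform message to $x^n$, the relay sends $x_{1i}=f_i(y_1^{i-1})$, and the receiver estimates the message from $y^n$. The capacity $C$ is the supremum of the rates at which the average probability of error can be made to vanish. Logarithms are to base $2$, and $h_2$ is the binary entropy function. From \cite{CEG} we have $\RPD\le C\le\RCS$, where
\begin{align}
\RPD&=\max_{p(u,x,x_1)}\min\{I(U;Y_1|X_1)+I(X;Y|U,X_1),\ I(X,X_1;Y)\},\\
\RCS&=\max_{p(x,x_1)}\min\{I(X;Y,Y_1|X_1),\ I(X,X_1;Y)\}
\end{align}
are the partial decoding rate and the cut-set bound.

We write $W^k$ for the relay channel whose symbols are $k$-tuples sent through $k$ independent copies of $W$. A code for $W^k$ is also a code for $W$. Hence every lower bound $R(W)$ on capacity gives further lower bounds $R^{(k)}=R(W^k)/k$.

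\section{An Achievability Scheme with Memory}\label{scheme}
We use $B$ blocks of length $n$. The subscript $[l]$ refers to block $l$, and $[i,j]$ to blocks $i,\dots,j$. There are four auxiliary variables with finite alphabets: a common symbol $U$, the transmitter's state $A$, a compression symbol $T$, and the relay's state $S$. We take $U$ to be a component of $A$, and $(U,T)$ to be a component of $S$. Consider the process
\begin{equation}\label{proc}
\begin{aligned}
&U_{[l]}\sim p(u|U_{[l-1]}),\qquad A_{[l]}\sim p(a|U_{[l]},A_{[l-1]}),\\
&X_{[l]}=x(A_{[l]}),\qquad X_{1[l]}=x_1(S_{[l-1]}),\qquad (Y,Y_1)_{[l]}\sim W(\cdot|X_{[l]},X_{1[l]}),\\
&T_{[l]}\sim p(t|Y_{1[l]},U_{[l]},S_{[l-1]}),\qquad S_{[l]}=s(T_{[l]},Y_{1[l]},U_{[l]},S_{[l-1]}),
\end{aligned}
\end{equation}
where $x,x_1,s$ are functions and every draw uses fresh randomness. The joint state $\Sigma_{[l]}=(A_{[l]},S_{[l]})$ is a Markov chain, and we run it in a stationary distribution over all integers $l$. A variable of this process without a block subscript belongs to block $0$. Put
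\begin{equation}
I_0=I(U;Y_1|S_{[-1]}),\qquad h=H(T|Y_1,U,S_{[-1]}).
\end{equation}
The message $m$ consists of $B$ common parts $m_{[l]}$ of $nR_0$ bits each, and one private part of $nBR_1$ bits. Fix $\epsilon>0$. Typicality means $\epsilon$-typicality as in \cite{EK}, with respect to (\ref{proc}).

\medskip\noindent{\bf Random codebook generation:}
Draw $\Sigma^n_{[0]}$ i.i.d.\ from the stationary distribution and reveal it to all nodes.
\begin{enumerate}
\item For each $m_{[1,l]}$, draw $u^n_{[l]}(m_{[1,l]})$ symbolwise from its parent $u^n_{[l-1]}(m_{[1,l-1]})$ as in (\ref{proc}).
\item Independently for each complete message $m$, draw $a^n_{[1]}(m),\dots,a^n_{[B]}(m)$ symbolwise as in (\ref{proc}), along the path of common codewords selected by $m$.
\item Let $M=\lceil|\mathcal T|^n2^{-n(h-2\epsilon)}\rceil$. For each $m_{[1,l]}$ and each $z_{[1,l]}\in\{1,\dots,M\}^l$, draw $t^n_{[l]}(m_{[1,l]},z_{[1,l]})$ independently and uniformly from $\mathcal T^n$.
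\end{enumerate}

\noindent{\bf Encoding:}
In block $l$ the transmitter and the relay apply $x(\cdot)$ and $x_1(\cdot)$ symbolwise to $a^n_{[l]}(m)$ and $s^n_{[l-1]}$. The relay then finds the unique $m_{[l]}$ whose codeword is jointly typical with $(s^n_{[l-1]},y^n_{1[l]})$. It chooses $z_{[l]}$ by rejection sampling (cf.\ \cite{HJMR}). Let
\[
P_l(t^n)=\prod_{i=1}^np(t_i|y_{1i[l]},u_{i[l]},s_{i[l-1]}).
\]
The relay scans its $M$ available codewords in order. It accepts $t^n$ with probability $2^{n(h-\epsilon)}P_l(t^n)$ if this number is at most one, and rejects it otherwise. The first accepted index is $z_{[l]}$, and $z_{[l]}=1$ if there is none. Finally, the relay updates its state symbolwise by $s(\cdot)$.

\medskip\noindent{\bf Decoding:}
The receiver looks for the unique $m$ such that, for some $z_{[1,B]}$, the sequences $(\Sigma^n_{[0]},a^n_{[1,B]},t^n_{[1,B]},y^n_{[1,B]})$ are jointly typical.

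\medskip\noindent{\bf Probability of error:}
Appendix~\ref{POE} shows that, for small $\epsilon$, the probability of error vanishes as $n\to\infty$ under two conditions. First, $R_0<I_0$ or $R_0=0$. Second, for all $0\le i\le j\le B$,
\begin{equation}\label{multi}
BR_1+(B-j)R_0<E_{ij}+(B-i)h,
\end{equation}
where
\begin{equation}\label{Eij}
E_{ij}=H(T_{[1,i]},Y_{[1,B]}|U_{[1,j]},\Sigma_{[0]})-H(T_{[1,B]},Y_{[1,B]}|A_{[1,B]},\Sigma_{[0]}).
\end{equation}

To remove the dependence on $B$, fix a window length $w\ge1$. Write $Y^-=Y_{[-w,-1]}$, $T^-=T_{[-w,-1]}$ and $\Sigma^-=\Sigma_{[-w-1]}$, and define
\begin{align*}
H_1&=H(Y,T|\Sigma^-,Y^-,T^-,U_{[-w,0]}), & H_2&=H(Y|\Sigma^-,Y^-,U_{[-w,0]}),\\
H_3&=H(Y|\Sigma^-,Y^-), & H_4&=H(Y,T|A_{[-w,0]},Y^-,T^-).
\end{align*}
Bounding $E_{ij}$ by these quantities, as we do in Appendix~\ref{LowB}, gives our coding theorem.

\begin{Theo}\label{main}
For every relay channel, every stationary process of the form (\ref{proc}) and every $w\ge1$, we have $C\ge\min\{J_1,J_2,J_3\}$, where
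\begin{equation}
J_1=I_0+H_1-H_4,\qquad J_2=I_0+H_2+h-H_4,\qquad J_3=H_3+h-H_4.
\end{equation}
\end{Theo}

For fixed alphabets and fixed $w$, this is a finite-dimensional expression. We claim no bound on the alphabets or on $w$ that are needed, and without such bounds the theorem is a multi-letter statement. Each comparison below rests on an explicit choice of the process.

\section{Revisiting the Kang--Ulukus and Decode-and-Compress Schemes}\label{revisit}
We first recall the two earlier results.

\begin{Theo}[\cite{KU}]\label{KU}
Consider a stationary process with transition probability
\[
p(x_{[l]}|x_{[l-1]})\,p(x_{1[l]}|\hat y_{1[l-1]})\,W(y_{[l]},y_{1[l]}|x_{[l]},x_{1[l]})\,p(\hat y_{1[l]}|y_{1[l]},x_{1[l]}).
\]
Then $C\ge R$ if
\begin{align}
R&\le I(X;Y,\Yh|X_1,\hat Y_{1[-1]},Y_{[-1]},X_{1[-1]},X_{[-2]}),\label{ku1}\\
I(\Yh;Y_1|X,X_1)&<I(Y;\Yh,X_1|X,Y_{[-1]},X_{[-1]},X_{1[-1]}),\label{ku2}\\
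R&\le I(Y;X,\Yh,X_1|Y_{[-1]},X_{1[-1]},X_{[-2]})-I(\Yh;Y_1|X,X_1).\label{ku3}
\end{align}
\end{Theo}
We denote the supremum of these rates by $\RKU$. Next, for any distribution $P$ of $(U,V,X,X_1,Y,Y_1,\Yh)$, let $\pi=I(\Yh;Y_1|U,V,X,X_1,Y)$ and
\begin{align}
K_1(P)&=I(U;Y_1|V,X_1)+I(X;Y,\Yh|U,V,X_1),\\
K_2(P)&=I(U;Y_1|V,X_1)+I(X,X_1;Y|U,V)-\pi,\\
K_3(P)&=I(X,X_1;Y)-\pi.
\end{align}

\begin{Theo}[{\cite[Theorem 1]{LC}}, for three nodes]\label{DC}
We have $C\ge\RDC=\max_P\min_iK_i(P)$, where the maximum is over the DC distributions
\begin{equation}\label{dcdist}
P=p(v)\,p(u,x|v)\,p(x_1|v)\,W(y,y_1|x,x_1)\,p(\hat y_1|y_1,x_1,u,v).
\end{equation}
\end{Theo}
The maximum is attained, because the support lemma \cite{EK}, applied to $\Yh$, $U$ and $V$ in this order, bounds their alphabets. The rates of \cite[Theorem 7]{CEG} and \cite{CMG} are at most $\min\{K_1,K_2,K_3\}$. Indeed, they are at most $\min\{K_1,K_3\}$, and their compression constraints imply
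\[
K_2-K_1=I(X_1;Y|U,V)-I(\Yh;Y_1|U,V,X_1,Y)\ge0.
\]
Thus $\RDC$ dominates these rates, and in particular the DAF and CAF rates.

\begin{Theo}\label{contain}
Theorem~\ref{main} with $w=1$ achieves every rate satisfying (\ref{ku1}) and (\ref{ku3}), whether or not (\ref{ku2}) holds. With $w=1$ it also achieves $\RDC$.
\end{Theo}

The second statement is a special case of a lemma that isolates the cost of correlation between blocks. A \emph{frame} of length $N$ is a sequence of $N$ blocks in which block $l$ is generated as follows, by kernels that may depend on $l$.
\begin{enumerate}
\item $(U,V)_{[l]}$ is drawn independently of the earlier blocks.
\item $X_{[l]}$ is drawn given $(U,V)_{[l]}$ and $(U,V,X)_{[1,l-1]}$.
\item $X_{1[l]}$ is drawn given $V_{[l]}$ and $(U,V,X_1,\Yh)_{[1,l-1]}$.
\item The channel produces $(Y,Y_1)_{[l]}$, and $\hat Y_{1[l]}$ is drawn given $(Y_1,X_1,U,V)_{[l]}$.
\end{enumerate}
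Let $P_{[l]}$ be the distribution of block $l$. It need not have the form (\ref{dcdist}), since $X$ and $X_1$ may be dependent given $(U,V)$. Define
\begin{align*}
\Delta_{1l}&=I\big((U,V,X_1,\Yh,Y)_{[1,l-1]};(Y,\Yh)_{[l]}\,\big|\,(U,V,X_1)_{[l]}\big),\\
\Delta_{2l}&=I\big((U,V,Y)_{[1,l-1]};Y_{[l]}\,\big|\,(U,V)_{[l]}\big),\qquad
\Delta_{3l}=I(Y_{[1,l-1]};Y_{[l]}),
\end{align*}
and
\begin{equation}\label{Fi}
F_i=\frac1N\sum_{l=1}^N\big(K_i(P_{[l]})-\Delta_{il}\big),\qquad i=1,2,3.
\end{equation}

\begin{Lem}\label{frame}
For every frame of length $N$ there is a stationary process (\ref{proc}) such that, with $w=N$, we have $J_i\ge F_i$ for $i=1,2,3$.
\end{Lem}
Theorem~\ref{contain} and Lemma~\ref{frame} are proved in Appendix~\ref{Pcontain}.

\section{Comparison of the Achievable Rates}\label{compare}
\subsection{The Cost of Correlation}
Fix a DC distribution $P$. Let $a(u,v,x)$ and $b(v,x_1)$ be real functions with $\E[a|U,V]=0$ and $\E[b|V]=0$. For small $|\theta|$, the distribution $P_\theta=(1+\theta ab)P$ correlates the two inputs and has the same support as $P$. The derivatives
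\[
\kappa_i=\frac{d}{d\theta}K_i(P_\theta)\Big|_{\theta=0}
\]
are the gains we would obtain if this correlation were free. The next theorem shows that, up to a common positive factor, our scheme realizes them as closely as we wish.

\begin{Theo}\label{free}
Suppose that some real function $g$ of $(U,V,X_1,\Yh)$ satisfies, under $P$,
\begin{equation}\label{adv}
\E\big[\E[g|U,V,X]^2\big]>\E\big[\E[g|U,V,Y]^2\big].
\end{equation}
Then for all $a,b$ as above and every $\eta>0$, there are $\tau>0$ and a frame with
\[
F_i\ge K_i(P)+\tau(\kappa_i-\eta),\qquad i=1,2,3.
\]
\end{Theo}

\begin{Cor}\label{kkt}
Suppose that no frame has $\min_iF_i>\RDC$, as must be the case if $C=\RDC$. Then there is a probability vector $\lambda$ such that $\max_P\sum_i\lambda_iK_i(P)=\RDC$, and every $P$ that attains $\RDC$ in Theorem~\ref{DC} attains this maximum. If such a $P$ satisfies (\ref{adv}) for some $g$, then $\sum_i\lambda_i\kappa_i=0$ for all $a,b$.
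\end{Cor}
The proofs are in Appendix~\ref{Pfree}.

\subsection{Channels with a Binary Adder}
An \emph{adder relay channel} has $X=(X_a,X_b)$ and $Y=(Y_a,Y_b)$. Here $X_b,X_1\in\{0,1\}$ and $Y_b=X_b+X_1\in\{0,1,2\}$. The other two outputs are drawn from $W_a(y_a|x_a)W_1(y_1|x_a)$. The finite alphabets of $X_a,Y_a,Y_1$ and the two matrices are arbitrary, except that all entries of $W_a$ are positive.

\begin{Theo}\label{adder}
For every adder relay channel and every $k\ge1$, if $\RPD^{(k)}<\RDC^{(k)}<\RCS$, then Theorem~\ref{main} applied to $W^k$ achieves more than $\RDC^{(k)}$ bits per use of $W$.
\end{Theo}

\begin{Cor}\label{bsc}
Let $W_a$ and $W_1$ be binary symmetric with the same crossover probability $p\in(0,1/2)$. If $h_2(2p(1-p))\le1/2$, then $C=\RDC=\RCS$. Otherwise $C>\RDC^{(k)}$ for every $k\ge1$.
\end{Cor}
The threshold is $p\approx0.0584$. The proofs are in Appendix~\ref{Padder}. We do not quantify the gap on these channels, and we do not compare with $\RKU$ on them.

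\subsection{A Factor of Two over Both Earlier Schemes}
For any relay channel, let
\[
\delta=\max_{p(x,x_1)}I(X;Y_1|X_1),\qquad \Cind=\max_{p(x)p(x_1)}I(X,X_1;Y).
\]
Under (\ref{dcdist}) the inputs are independent given $(U,V)$, so $K_2\le\delta+\Cind$. On passing from $W$ to $W^k$, both $\delta$ and $\Cind$ grow by a factor of at most $k$. Therefore
\begin{equation}\label{ceil}
\RDC^{(k)}\le\Cind+\delta\qquad\text{for all }k.
\end{equation}

Fix an integer $\nu\ge2$ and let $L=\nu\lceil\ln\nu\rceil$. The transmitter's input is $X=(X_a^1,\dots,X_a^L,X_b,X_c^1,\dots,X_c^L)$. All these components, and $X_1$, lie in $\mathbb F_2^\nu$. The receiver's output is $Y=(Y_a,Y_b)$.
\begin{itemize}
\item Each channel use is \emph{on} with probability $1/\nu$, independently of the inputs. Then $Y_1=(Y_1^1,\dots,Y_1^L)$, where the $Y_1^j$ are drawn independently and uniformly from $\{y:\langle X_a^j,y\rangle=0\}$, and $Y_a=(Y_1^j+X_c^j)_{j\le L}$. Otherwise $Y_1$ and $Y_a$ are both erasures.
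\item In every use, $Y_b=(X_b,X_1)$ if $\langle X_b,X_1\rangle=0$, and $Y_b$ is an erasure otherwise.
\end{itemize}
The output $Y_b$ is an explicit analogue of the multiple access channels in \cite{NELH}. As in \cite{Kim}, $Y_1$ is a function of $(X,Y)$.

\begin{Theo}\label{two}
On this channel, Theorem~\ref{main} achieves $2\nu-3$, and $C\le2\nu+O(\log\nu)$. For every $k\ge1$,
\[
\RDC^{(k)}\le\nu+O(\log\nu),\qquad \RKU^{(k)}\le\nu+O(k+\log\nu).
\]
The implied constants are absolute.
\end{Theo}
The proof is in Appendix~\ref{Ptwo}. In particular, $\sup_k\RDC^{(k)}$ is not the capacity of the general relay channel.

\subsection{A Capacity Result}
Let $X=(X_a,X_b,X_c,X_d)$ consist of four bits, let $X_1$ be a bit, and let $Z$ be Bernoulli$(p)$ noise. The outputs are
\[
Y_1=X_a\oplus Z,\qquad Y=\big(X_b,\ X_1,\ X_c\oplus Z,\ X_d\cdot1\{X_b=X_1\}\big).
\]
Here $\delta=1-h_2(p)$.

\begin{Theo}\label{exact}
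For $1/3\le p<1/2$, this channel has $C=\RKU=3-p$, whereas $\RDC^{(k)}\le5/2+2\delta<C$ for all $k$.
\end{Theo}
The proof is in Appendix~\ref{Pexact}. As $p\to1/2$, we have $C-5/2\sim\sqrt{(\ln2)\delta/2}$. Thus a weak link to the relay is worth order $\sqrt\delta$ here, and the DC scheme gains at most $2\delta$ from it.

\appendix
\section{Appendix}
\subsection{Probability of Error Calculation}\label{POE}
We average over the codebook and the relay's coin flips, both of which can be fixed afterwards. We analyze the system in which the relay is told the correct $m_{[l]}$ after each attempt to decode it. This system agrees with the actual one unless an attempt fails.

\emph{The transmitted sequences.} We claim that their joint distribution is within total variation $o(1)$ of $n$ independent copies of (\ref{proc}). The draws of $U$, $A$ and the channel outputs are exact, so by induction on $l$ it suffices to examine the choice of $T$. Given the relay's data, let
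\[
\mathcal G=\{t^n:P_l(t^n)\le2^{-n(h-\epsilon)}\},\qquad c=P_l(\mathcal G).
\]
One trial succeeds with probability $\omega=c|\mathcal T|^{-n}2^{n(h-\epsilon)}$, and an accepted word has distribution $P_l(\cdot|\mathcal G)$. Since $M\omega\ge c2^{n\epsilon}$, the distribution of the selected word is within total variation $1-c+\exp(-c2^{n\epsilon})$ of $P_l$. For i.i.d.\ data, $c\to1$ in probability by the law of large numbers. This proves the claim. In particular, the transmitted sequences are jointly typical with probability tending to one.

\emph{The other codewords.} Condition on all transmitted and received sequences, the selected words and indices, and the outcomes of the trials. A sibling of a selected $t^n$ is then either uniform, or uniform conditioned on rejection. For large $n$ we have $\omega\le2^{-n\epsilon}\le1/2$, so it takes each value with probability at most $2|\mathcal T|^{-n}$. All other unused codewords keep the conditional distributions with which they were generated.

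\emph{The relay.} An incorrect $m_{[l]}$ passes the relay's test with probability at most $2^{-n(I_0-o_\epsilon(1))}$, because $I(U;S_{[-1]},Y_1|U_{[-1]})=I_0$. Here $o_\epsilon(1)\to0$ as $\epsilon\to0$. Hence all attempts succeed with high probability if $R_0<I_0$. If $R_0=0$, there is nothing to decode.

\emph{The receiver.} Consider a candidate $(m',z'_{[1,B]})$ with $m'\ne m$. Let $j\in\{0,\dots,B\}$ be the largest index with $m'_{[1,j]}=m_{[1,j]}$. Let $i$ be the largest index not exceeding $j$ with $z'_{[1,i]}=z_{[1,i]}$. There are at most $2^{n(BR_1+(B-j)R_0)}M^{B-i}$ candidates with given $(i,j)$.

Such a candidate shares $u^n_{[1,j]}$ and $t^n_{[1,i]}$ with the transmitted path. Its $a^n_{[1,B]}$ is a fresh draw given $(\Sigma^n_{[0]},u^n_{[1,j]})$. Its words $t^n_{[i+1,B]}$ are independent of this draw and of each other. They are uniform, except that the first may be a sibling of a selected word. Thus each jointly typical value of $(a^n_{[1,B]},t^n_{[i+1,B]})$ has probability at most
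\[
2|\mathcal T|^{-n(B-i)}\,2^{-n(H(A_{[1,B]}|U_{[1,j]},\Sigma_{[0]})-o_\epsilon(1))}.
\]
The number of such values is at most $2^{n(H^*+o_\epsilon(1))}$, where, by the chain rule,
\[
H^*=H(A_{[1,B]},T_{[i+1,B]}|\Sigma_{[0]},U_{[1,j]},T_{[1,i]},Y_{[1,B]})=H(A_{[1,B]}|U_{[1,j]},\Sigma_{[0]})-E_{ij}.
\]
Since $M\le2|\mathcal T|^n2^{-n(h-2\epsilon)}$, the union bound over the candidates with given $(i,j)$ is at most
\[
2^{B+1}\,2^{n(BR_1+(B-j)R_0-(B-i)h-E_{ij}+o_\epsilon(1))}.
\]
Under (\ref{multi}), this vanishes for fixed $B$ and small $\epsilon$.

\subsection{Lower Bounding the Right Hand Side of (\ref{multi})}\label{LowB}
The process (\ref{proc}) has two Markov properties.
\begin{enumerate}
\item Given $U_{[l]}$, the later values of $U$ are independent of all variables in blocks up to $l$.
\item Given $\Sigma_{[l]}$, the blocks after $l$ are independent of the blocks up to $l$.
\end{enumerate}
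Expand the first entropy in (\ref{Eij}) block by block, and add $\Sigma_{[l-w-1]}$ to the conditioning of the $l$th term. By the two properties and stationarity, the $l$th term is at least
\[
H_1\ \text{ if } w<l\le i,\qquad H_2\ \text{ if } i+w<l\le j,\qquad H_3\ \text{ if } j+w<l\le B.
\]
At most $3w$ terms remain, and they are nonnegative. In the expansion of the second entropy, each term with $l>w$ is at most $H_4$, as we see by dropping conditioning variables. With $c_0=4w\log(|\mathcal T||\mathcal Y|)$, we obtain
\[
E_{ij}+(B-i)h\ge i(J_1-I_0)+(j-i)(J_2-I_0)+(B-j)J_3-c_0.
\]
The left side of (\ref{multi}) is $iR_1+(j-i)R_1+(B-j)(R_0+R_1)$. Hence (\ref{multi}) holds for all $i,j$ once $B$ is large, provided that
\[
R_1<\min\{J_1,J_2\}-I_0,\qquad R_0+R_1<J_3.
\]
If $\min\{J_1,J_2\}>I_0$, every rate $0\le R<\min_iJ_i$ can be split in this way with $R_0<I_0$ or $R_0=0$.

Suppose instead that $\min\{J_1,J_2\}\le I_0$. We have $I_0\le I(X;Y_1|X_1)$. Further conditioning gives $H_4\ge H(Y|X,X_1)+h$, so $J_3\le I(X,X_1;Y)$. Hence $\min_iJ_i\le\RPD\le C$, by the choice $U=X$ in $\RPD$. This completes the proof of Theorem~\ref{main}.

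\subsection{Proofs of Lemma~\ref{frame} and Theorem~\ref{contain}}\label{Pcontain}
For the lemma, concatenate independent copies of the frame, and apply a uniform time shift to make the process stationary. As the common symbol and the compression symbol in (\ref{proc}), take
\[
U'_{[l]}=(\text{position of $l$ in its frame},\,U_{[l]},V_{[l]},V_{[l+1]}),\qquad T_{[l]}=(\hat Y_{1[l]},X_{1[l+1]}).
\]
Let $A$ store $U'$ and the values of $(U,V,X)$ so far in the current frame. Let $S$ store $(U',T)$ and the values of $(U,V,X_1,\Yh)$ so far in the current frame. This process has the form (\ref{proc}).

Let $w=N$. The conditioning in each of $I_0,h,H_1,\dots,H_4$ reveals the position $l$ of block $0$, so each of them is an average over $l$. Given the position, $\Sigma^-$ and the blocks of earlier frames are independent of the current frame. Let $\chi_l$ be the entropy of the next relay input given the variables from which it is drawn. The contributions of position $l$, with entropies taken under $P_{[l]}$, are
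\begin{align*}
H_1:&\ \ H(Y,\Yh|U,V,X_1)-\Delta_{1l}+\chi_l, & H_2:&\ \ H(Y|U,V)-\Delta_{2l},\\
H_4:&\ \ H(Y,\Yh|U,V,X,X_1)+\chi_l, & H_3:&\ \ H(Y)-\Delta_{3l},\\
h:&\ \ H(\Yh|U,V,X_1,Y_1)+\chi_l.
\end{align*}
In particular, the contribution to $H_4-h$ is $H(Y|X,X_1)+\pi$. The relay's previous state contains the current $(V,X_1)$ and is independent of the current $U$ given $V$. So the contribution to $I_0$ is at least $I(U;Y_1|V,X_1)$. Substitution gives $J_i\ge F_i$.

A frame of length one is a DC distribution, and all its $\Delta_{il}$ vanish. This proves the second statement of Theorem~\ref{contain}.

For the first statement, let $U$ be constant, $A=X$, $S_{[l]}=T_{[l]}=(\hat Y_{1[l]},X_{1[l+1]})$ and $w=1$. Then $\Sigma^-=(X_{[-2]},\hat Y_{1[-2]},X_{1[-1]})$. Its middle component can be dropped, because it is independent of the later blocks given the other two. With $\chi=H(X_{1[1]}|\Yh)$, we have $I_0=0$ and
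\begin{align*}
H_1&=H(Y,\Yh|X_1,\hat Y_{1[-1]},Y_{[-1]},X_{1[-1]},X_{[-2]})+\chi, & h&=H(\Yh|Y_1,X_1)+\chi,\\
H_2&=H_3=H(Y|Y_{[-1]},X_{1[-1]},X_{[-2]}), & H_4&=H(Y,\Yh|X,X_1)+\chi.
\end{align*}
Given $(X,X_1)$, the triple $(Y,Y_1,\Yh)$ is independent of the earlier blocks. Hence $J_1$ is the right side of (\ref{ku1}), and $J_2=J_3$ is the right side of (\ref{ku3}).

\subsection{Proofs of Theorem~\ref{free} and Corollary~\ref{kkt}}\label{Pfree}
Subtracting $\E[g|U,V]$ from $g$ lowers both sides of (\ref{adv}) by the same amount, so we may assume $\E g=0$. The theorem is unaffected by positive scalings of $g$, $a$ and $b$, so we may also assume $|g|,|a|,|b|\le1/2$. Put
\[
f=\E[g|U,V,X],\qquad s=\E f^2,\qquad r=\E\big[\E[g|U,V,Y]^2\big].
\]
Then $0\le r<s<1$ and $\E[fg]=s$.

Fix $0<\epsilon<1$. We build a frame of length $d+1$ whose first $d$ blocks are independent with distribution $P$. Let
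\[
\Phi=\prod_{l=1}^df_{[l]},\qquad\Gamma=\prod_{l=1}^dg_{[l]}.
\]
In the last block, $(U,V)$ and $\Yh$ are drawn with the kernels of $P$, and the two inputs are drawn from
\[
p(x|u,v)\big(1+\epsilon\Phi\,a(u,v,x)\big)\qquad\text{and}\qquad p(x_1|v)\big(1+\Gamma\,b(v,x_1)\big).
\]
These are probability kernels of the form that a frame allows. We have $\E\Phi=\E\Gamma=0$ and $\E[\Phi\Gamma]=\E\Phi^2=s^d$. Hence the last block has distribution $P_\theta$ with $\theta=\epsilon s^d$.

The terms $\Delta_{il}$ vanish for $l\le d$. To bound those of the last block, let unsubscripted variables belong to that block, and let $\Xi$ collect all variables of the first $d$ blocks. We use the inequality $D\le(\log e)\chi^2\le2\chi^2$ between relative entropy and chi-square divergence. Data processing, followed by comparison with the kernel $p(x|u,v)$, gives
\[
\Delta_{1,d+1}\le I(\Xi;X|U,V,X_1)\le2\epsilon^2\,\E\Phi^2=2\epsilon^2s^d.
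\]
Next let $\Omega=(U,V,Y)_{[1,d]}$. Both $\Delta_{2,d+1}$ and $\Delta_{3,d+1}$ are at most $I(\Omega;U,V,X,X_1)$. Given $\Omega$, the density of $(U,V,X,X_1)$ with respect to $P$ is
\[
1+\epsilon\,\E[\Phi|\Omega]\,a+\E[\Gamma|\Omega]\,b+\epsilon\,\E[\Phi\Gamma|\Omega]\,ab.
\]
Under $P$, the functions $a$, $b$ and $ab$ are orthogonal and have norm at most one. The second moments of $\E[\Phi|\Omega]$ and $\E[\Phi\Gamma|\Omega]$ are at most $\E\Phi^2=s^d$. The second moment of $\E[\Gamma|\Omega]$ is $r^d$, since the first $d$ blocks are independent. Therefore
\[
I(\Omega;U,V,X,X_1)\le4\epsilon^2s^d+2r^d.
\]
The function $K_i(P_\theta)$ is smooth near $\theta=0$, because the support is fixed. So (\ref{Fi}) gives
\[
F_i\ge K_i(P)+\frac{\theta}{d+1}\Big(\kappa_i-O(\theta)-4\epsilon-\frac2\epsilon\Big(\frac rs\Big)^d\Big),
\]
where the implied constant depends only on $P,a,b$. Choose $\epsilon<\eta/8$, and then choose $d$ large. This proves Theorem~\ref{free} with $\tau=\theta/(d+1)$.

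For the corollary, note that concatenating independent frames averages their triples $F=(F_1,F_2,F_3)$ in proportion to their lengths. The closure of the set of triples is therefore convex. By assumption it does not meet the open set $(\RDC,\infty)^3$. A separating hyperplane gives a probability vector $\lambda$ with $\lambda\cdot F\le\RDC$ for every frame. In particular, $\lambda\cdot K(P)\le\RDC$ for every DC distribution, with equality if $P$ attains $\RDC$. Suppose that such a $P$ satisfies (\ref{adv}) and that $\lambda\cdot\kappa\ne0$. By changing the sign of $a$ if necessary, we may assume $\lambda\cdot\kappa>0$. Theorem~\ref{free} with $\eta<\lambda\cdot\kappa$ then gives $\lambda\cdot F>\RDC$, a contradiction.

\subsection{Proofs of Theorem~\ref{adder} and Corollary~\ref{bsc}}\label{Padder}
We work with $W^k$ throughout.

\emph{Step 1: separating the two parts.} Take an optimal DC distribution and put $Q=(V,X_1)$. Its \emph{broadcast part} is the distribution of $(Q,U,X_a,Y_a,Y_1,\Yh)$. Given $(U,Q,X_a)$, the pair $(X_b,Y_b)$ is independent of $(Y_a,Y_1,\Yh)$, so $\pi=I(\Yh;Y_1|U,Q,X_a,Y_a)$. Let
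\begin{align*}
\alpha_1&=I(U;Y_1|Q)+I(X_a;Y_a,\Yh|U,Q),\\
\alpha_2&=I(U;Y_1|Q)+I(X_a;Y_a|U,Q)-\pi,\qquad \alpha_3=I(X_a;Y_a)-\pi.
\end{align*}
For the \emph{adder part}, choose one of the $k$ coordinates uniformly. Let $(X_b',X_1',Y_b')$ be the adder variables at that coordinate, and let $V'$ consist of $V$ and the index of the coordinate. The two inputs are independent given $V'$. Let
\[
\beta_1=H(X_b'|X_1',V'),\qquad\beta_2=H(Y_b'|V'),\qquad\beta_3=H(Y_b').
\]
We have $K_i\le\alpha_i+k\beta_i$. To see this, apply the chain rule with $Y_b$ last, and bound its conditional entropy coordinatewise. For $i=2$, use also that $X_1$ is independent of $(U,X_a,Y_a)$ given $V$.

Conversely, take the broadcast part and $k$ copies of the adder part, all independent. Treat $Q$ as an auxiliary variable, and let the new $V$ consist of $Q$ and the $k$ copies of $V'$. This DC distribution has $K_i=\alpha_i+k\beta_i$, so it is also optimal. We use distributions of this form from now on.

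\emph{Step 2: normalizing the adder part.} Let $\mu$ be the distribution of $Y_b'$, and $\mu_v$ its distribution given $V'=v$. Independent uniform inputs attain the largest possible values $\beta_1=1$ and $\beta_2=3/2$, the latter being the sum capacity of the binary adder \cite{EK}. Hence none of the following operations decreases any $\beta_i$.
\begin{enumerate}
\item Exchange the two inputs at each $v$ with $H(X_1'|V'=v)>H(X_b'|V'=v)$.
\item Add a fair coin to $V'$, and complement both inputs when it shows heads.
\item If $\mu(1)<1/3$, time-share within $V'$ with independent uniform inputs until $\mu(1)=1/3$.
\end{enumerate}
After these operations, $\mu(0)=\mu(2)\le\mu(1)$. Moreover, at each $v$ where $X_1'$ is nonconstant, so is $X_b'$.

\emph{Step 3: consequences of $\RDC^{(k)}>\RPD^{(k)}$.} If $X_1'$ were a function of $V'$, then $K_2$ would be at most $I(U,V;Y_1|X_1)+I(X;Y|U,V,X_1)$. If $\Yh$ were independent of $X_a$ given $(U,Q)$, the same would be true of $K_1$. Since $K_3\le I(X,X_1;Y)$, either case would give $\RDC^{(k)}\le\RPD^{(k)}$.

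It follows that at some $v$ both adder inputs are nonconstant. It also follows that there is a value $(u,q,\hat y_1)$ whose indicator $g$ has the following property: $f=\E[g|U,Q,X_a]$ is nonconstant given $(U,Q)=(u,q)$. The two parts are independent, and $Y_a$ and $Y_1$ are independent given $X_a$. Hence
\[
\E[g|U,V,X]=f,\qquad\E[g|U,V,Y]=\E[f|U,Q,Y_a].
\]
As $W_a$ is positive, $f$ remains nonconstant when $Y_a$ is also given. Jensen's inequality is then strict, and (\ref{adv}) holds.

\emph{Step 4: the contradiction.} Suppose that no frame for $W^k$ has $\min_iF_i>k\RDC^{(k)}$, and take $\lambda$ from Corollary~\ref{kkt}. In the first adder copy, let
\[
a=1\{V'=v\}\big(X_b'-\E[X_b'|V'=v]\big),\qquad b=1\{V'=v\}\big(X_1'-\E[X_1'|V'=v]\big).
\]
At $v$, the perturbation adds mass $c\theta$ to each of the input pairs $00$ and $11$ and removes it from each of $01$ and $10$, for some $c>0$. The marginals do not change, and the conditional mutual information between the inputs is $O(\theta^2)$. Thus
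\[
\kappa_1=0,\qquad\kappa_2=c\log\frac{\mu_v(1)^2}{\mu_v(0)\mu_v(2)},\qquad\kappa_3=c\log\frac{\mu(1)^2}{\mu(0)\mu(2)}.
\]
A sum of two independent bits satisfies $\mu_v(1)^2\ge4\mu_v(0)\mu_v(2)$, so $\kappa_2>0$. By Step 2, $\kappa_3\ge0$, with equality only if $\mu$ is uniform. The condition $\lambda\cdot\kappa=0$ forces $\lambda_2=0$ and leaves three cases.
\begin{itemize}
\item If $\lambda_1=1$, then $k\RDC^{(k)}=\max K_1$. Taking $U,V,X_1$ constant and $\Yh=Y_1$ shows that $\max K_1\ge\max I(X;Y,Y_1|X_1)\ge k\RCS$.
\item If $\lambda_3=1$, then $k\RDC^{(k)}=\max K_3$. Taking $V=(X,X_1)$ and $\Yh$ constant shows that $\max K_3\ge\max I(X,X_1;Y)\ge k\RCS$.
\item If $\lambda_1,\lambda_3>0$, then $\mu$ is uniform. So $\beta_1<1$, since $\beta_1=1$ would give $\mu(1)=1/2$. Time-share each adder copy with independent uniform inputs, giving them a small weight $\gamma$. This raises $\beta_1$ by $\gamma(1-\beta_1)$ and lowers $\beta_3$ by $O(\gamma^2)$, so it increases $\lambda\cdot K$.
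\end{itemize}
The first two cases contradict $\RDC^{(k)}<\RCS$, and the third contradicts the maximality of $\lambda\cdot K$. Hence some frame has $\min_iF_i>k\RDC^{(k)}$, and Lemma~\ref{frame} gives Theorem~\ref{adder}.

\medskip
We turn to Corollary~\ref{bsc}. Put $c_1=1-h_2(p)$, $p_2=2p(1-p)$ and $c_2=h_2(p_2)-h_2(p)$. Then $0<c_2\le\min\{h_2(p),1-h_2(p)\}\le1/2$. The maximum of $I(X;Y,Y_1|X_1)$ is $1+c_1+c_2$. It is attained by independent uniform inputs, for which $I(X,X_1;Y)=3/2+c_1$. Hence $\RCS=1+c_1+c_2$.

With these inputs, let $U,V$ be constant, and let $\Yh$ equal $Y_1$ with probability $\gamma$ and an erasure otherwise. Then
\[
K_1=1+c_1+\gamma c_2,\qquad K_2=K_3=3/2+c_1-\gamma h_2(p).
\]
If $h_2(p_2)\le1/2$, the choice $\gamma=1$ attains $\RCS$. In all cases, a small $\gamma>0$ gives $\RDC^{(k)}\ge\RDC>1+c_1$. On the other hand, $\RPD^{(k)}\le1+c_1$, because the two links are identical and so $I(U;Y_1|X_1)=I(U;Y_a|X_1)$.

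By Theorem~\ref{adder}, it remains to show that $\RDC^{(k)}=\RCS$ implies $h_2(p_2)\le1/2$. For the optimal distribution of Step 1, this equality requires $\alpha_1\ge k(c_1+c_2)$. We have
\[
\alpha_1=I(X_a;Y_a,Y_1|Q)-I(U;Y_a|Y_1,Q)-I(X_a;Y_1|U,Q,Y_a,\Yh).
\]
The first term is at most $k(c_1+c_2)$, with equality only if $Y_a$, and hence $X_a$, is uniform given $Q$. So $X_a$ is uniform given $Q$, and the other two terms vanish.

Since $W_a$ is invertible, the vanishing of the second term makes $p(x_a|u,y_1,q)$ independent of $u$. Since $W_1$ is positive, $X_a$ is then uniform given $(U,Q)$, and $I(U;Y_1|Q)=0$. The posterior of $X_a$ given $(u,q,y_a,\hat y_1,y_1)$ is now proportional to $W_a(y_a|x_a)W_1(y_1|x_a)$, and it differs for different $y_1$. The vanishing of the third term therefore makes $Y_1$ a function of $(U,Q,Y_a,\Yh)$. So $\pi=kh_2(p)$, and
\[
1+c_1+c_2\le K_2/k\le3/2+c_1-h_2(p).
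\]
This is the inequality $h_2(p_2)\le1/2$.

\subsection{Proof of Theorem~\ref{two}}\label{Ptwo}
\emph{Achievability.} Let all $X_{b[l]}$ and $X^j_{c[l]}$ be independent and uniform, and let $X^j_{a[l]}=X_{b[l+j]}$. Then $A=X$ is a Markov chain. Let $U,T$ be constant, and let $S$ hold the relay's last $L$ outputs. The relay sends $X_{1[l]}=Y^j_{1[l-j]}$ for the smallest $j\in\{1,\dots,L\}$ such that use $l-j$ was on. It sends $0$ if there is no such $j$. With $w=L$, we have $J_1=J_2=J_3=H_3-H_4$.

The variables $(A_{[-L,0]},Y^-)$ determine $X_b$ and $X_1$, so $H_4\le H(Y_a)$. The current $X_c$ makes $Y_a$ independent of $(Y_b,\Sigma^-,Y^-)$. Hence
\[
H_3-H_4\ge H(Y_b|\Sigma^-,Y^-).
\]
The state $\Sigma^-$ and the earlier values of $Y_b$ involve only the symbols $X_{b[l]}$ with $l<0$ and the relay's observations of those symbols, apart from on/off indicators and $X_{c[-L-1]}$. The values of $Y_a$ in the window are masked, and reveal only which uses were on. At least one of these uses was on with probability $1-(1-1/\nu)^L\ge1-1/\nu$. In that case, given $(\Sigma^-,Y^-)$, the symbol $X_b$ is uniform and $X_1$ is uniform on its orthogonal complement. Therefore
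\[
H(Y_b|\Sigma^-,Y^-)\ge(1-1/\nu)(2\nu-1)\ge2\nu-3.
\]

\emph{The capacity and the DC rate.} In a use that is on, each $Y_1^j$ has entropy at least $\nu-1$ given the inputs. So $\delta$ and $I(X,X_1;Y_a)$ are at most $L/\nu=\lceil\ln\nu\rceil$. For every input distribution,
\begin{equation}\label{mac}
I(X,X_1;Y)\le H(Y_b)+\lceil\ln\nu\rceil\le2\nu+O(\log\nu).
\end{equation}
This gives the bound on $C$.

Now let $X_b$ and $X_1$ be independent. Define their levels $i=\lceil-\log p(X_b)\rceil$ and $j=\lceil-\log p(X_1)\rceil$, and let $p_i$ and $q_j$ be the probabilities of the levels. Then
\[
H(Y_b)\le1+\E\big[(i+j)\,1\{\langle X_b,X_1\rangle=0\}\big].
\]
The matrix with entries $(-1)^{\langle x,x_1\rangle}$ has operator norm $2^{\nu/2}$. A probability vector restricted to level $i$ has squared Euclidean norm at most $2^{1-i}$. As in Lindsey's lemma \cite{CG}, the probability that the levels are $(i,j)$ and the inner product is zero is therefore at most
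\[
\min\big\{p_iq_j,\ \tfrac12p_iq_j+2^{(\nu-i-j)/2}\big\}.
\]
Let $D=\nu+4\log\nu$. Use the first bound when $i+j\le D$ and the second otherwise. This gives
\[
H(Y_b)\le1+\E\max\{D,(i+j)/2\}+\sum_{\sigma>D}\sigma(\sigma+1)2^{(\nu-\sigma)/2}.
\]
The series, which runs over integers $\sigma$, is $O(1)$. Also $\Pr(i\ge\nu+z)\le2^{1-z}$ for $z\ge1$, and likewise for $j$, so the expectation is at most $D+2$. Hence $\Cind\le\nu+O(\log\nu)$, and (\ref{ceil}) gives the bound on $\RDC^{(k)}$.

\emph{The Kang--Ulukus rate.} Apply Theorem~\ref{KU} to $W^k$. Since $I(Y;\Yh|X,X_1)\le I(Y_1;\Yh|X,X_1)$, condition (\ref{ku3}) implies
\[
R\le I(X,X_1;Y|Y_{[-1]},X_{1[-1]},X_{[-2]}).
\]
The output $Y_{[-1]}$ shows whether all $k$ uses of the previous super-symbol were off. If they were, $Y_{1[-1]}$ is constant, so $X_1$ is generated from $X_{1[-1]}$ and fresh randomness alone. The two inputs are then conditionally independent, and the mutual information is at most $k\Cind$. The other case has probability at most $k/\nu$, and there we use (\ref{mac}). Thus
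\[
\RKU^{(k)}\le\Cind+\frac k\nu\big(2\nu+O(\log\nu)\big)=\nu+O(k+\log\nu).
\]

\subsection{Proof of Theorem~\ref{exact}}\label{Pexact}
\emph{Achievability.} In Theorem~\ref{KU}, let $X_a,X_c,X_d$ be fresh uniform bits in each block, and let $X_{b[l]}=X_{a[l-1]}$. Let $\Yh=Y_1$, and let $X_{1[l]}$ be $\hat Y_{1[l-1]}$ flipped with a small probability $\gamma>0$. Then $X_b\ne X_1$ with probability $p'=p(1-\gamma)+(1-p)\gamma$. The previous noise bit is masked by $X_{c[-1]}$, so $Y$ is independent of $(Y_{[-1]},X_{1[-1]},X_{[-2]})$. Conditions (\ref{ku1})--(\ref{ku3}) become
\[
R\le3-p',\qquad h_2(p)<h_2(p)+h_2(\gamma),\qquad R\le3-p'+h_2(p')-h_2(p).
\]
Letting $\gamma\to0$ gives $\RKU\ge3-p$.

\emph{Converse.} We limit the dependence that a code can create, in the spirit of \cite{HW}. For a code of length $n$, let $q$ be the time average of $\Pr(X_{bi}\ne X_{1i})$, and put
\[
\Delta=n+nh_2(p)-H(X_b^n,X_1^n),\qquad\theta=n(p-q).
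\]
The message and $Y^n$ determine $Z^n$. So for a sequence of codes with vanishing error probability, Fano's inequality gives
\begin{align*}
nR-o(n)\le H(Y^n)-nh_2(p)&\le H(X_b^n,X_1^n)+n+n(1-q)-nh_2(p)\\
&=n(3-p)+\theta-\Delta.
\end{align*}
It suffices to show that $\theta\le\Delta$.

Let $\rho=1-2p$ and $\ell=\log\frac{1-p}p$. For $1/3\le p<1/2$ we have $0<\rho\le\ell\le1$. Let $\Pi$ be the distribution of $n$ independent pairs of uniform bits that differ with probability $p$. The relative entropy of the distribution of $(X_b^n,X_1^n)$ with respect to $\Pi$ is $D=\Delta-\ell\theta$. Put $D_b=n-H(X_b^n)$ and $D_1=n-H(X_1^n)$. Since $X_1^n$ is a function of $Y_1^n$, we have $I(X_b^n;X_1^n)\le n(1-h_2(p))$. This is the inequality
\[
\Delta\le D_b+D_1.
\]
The two-function hypercontractivity theorem \cite[Section 10.1]{OD} states that
\[
\E_\Pi[f(X_b^n)g(X_1^n)]\le\|f\|_{1+\rho}\|g\|_{1+\rho},
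\]
with norms taken under the uniform distribution. Let $f^{1+\rho}$ and $g^{1+\rho}$ be the densities of the code's two marginals with respect to the uniform distribution. Both norms then equal one. The variational inequality $D\ge\E\log(fg)-\log\E_\Pi[fg]$ gives $D_b+D_1\le(1+\rho)D$. Combining the two bounds on $D_b+D_1$ yields $\rho\Delta\ge(1+\rho)\ell\theta$. If $\theta>0$, this gives $\Delta\ge\theta$, since $\ell\ge\rho$. If $\theta\le0$, then $D\ge0$ gives $\Delta\ge\ell\theta\ge\theta$. Hence $C\le3-p$.

\emph{The DC rate.} Let $X_b$ and $X_1$ be independent, with means $(1+\beta)/2$ and $(1+\beta')/2$. Using $h_2((1+\beta)/2)\le1-\beta^2/2$, we get
\begin{align*}
I(X,X_1;Y)&\le\delta+H(X_b)+H(X_1)+\Pr(X_b=X_1)\\
&\le\delta+\frac52-\frac{\beta^2+\beta'^2-\beta\beta'}2\le\delta+\frac52.
\end{align*}
So (\ref{ceil}) gives $\RDC^{(k)}\le5/2+2\delta$. Finally, $1/2-p-2\delta$ is concave in $p$ and vanishes at $p=1/2$. At $p=1/3$ it equals $2\log3-19/6$, which is positive because $3^{12}>2^{19}$. Hence $5/2+2\delta<3-p$ on $[1/3,1/2)$.

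\end{document}
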